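# Sharp bounds for few-layer reinsurance of a bounded loss under individual risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Reinsurance is placed in a small number of layers, each shared in fixed proportions. This article asks how closely $K$ such layers can meet risk limits that an unrestricted programme meets exactly. The loss is bounded by $M$, all parties use distortion risk measures, and all reinsurers follow one distortion-type premium principle. When no layer is priced above its width, the worst-case total violation of the limits, over markets of every size, is exactly $v_KM$, where $v_0=1$ and $v_K=v_{K-1}e^{-v_{K-1}}$. One explicit set of attachment points achieves this bound in all such markets. Under the expected value premium principle, Value-at-Risk already produces the worst case, whereas for Tail Value-at-Risk three layers meet all feasible limits for any number of parties. For any fixed premium principle and strictly decreasing survival function, the worst-case violation with $n$ parties is asymptotic to $M/(8K)$ if $n=2$, to $M/(2K)$ if $1\ll n\ll K$, and to $M/K$ if $n\gg K$. In the last regime, individual risk constraints double the cost of using few layers. If reinsurers may use different premium principles, no bound that vanishes as $K$ grows can be independent of $n$.

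**Keywords** Distortion · Layer reinsurance · Value-at-Risk · Pareto frontier · Minimax bound · Risk sharing

## 1 Introduction

A solution of a multi-criteria decision problem is useful only if it is simple enough to be carried out. With a single criterion, the cost of simplicity is the loss in the objective. With several parties, each subject to its own constraint, the matter is more delicate, because one party's gain does not repair another party's violation. Reinsurance is a natural instance. A programme usually takes the form of a *tower*: the loss is cut into a few layers, and each participant subscribes to a fixed share of each layer.

The theory of optimal reinsurance allows much richer contracts. For distortion risk measures (DRMs), the marginal indemnity method of Assa (2015) and Zhuang et al. (2016) assigns each infinitesimal layer separately. Ludkovski and Young (2009) obtained ladder-shaped optima for several agents with concave distortions, also under regulatory constraints. Cai et al. (2017) determined bilateral Pareto optima for Tail Value-at-Risk (TVaR). Lo and Tang (2019) described the bilateral Pareto frontier for general DRMs and used it to incorporate individual risk constraints, a theme continued by Ghossoub et al. (2022). Most recently, Bernard et al. (2026) expressed constrained comonotonic risk sharing among many parties as a linear program on a loss grid, and showed that its value converges as the grid is refined.

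Our starting point is Lo and Tang (2019). For regular loss distributions, their weighted-sum problems for Value-at-Risk (VaR) and TVaR have solutions with at most three layers, and VaR is the simpler of the two cases. They indicate that their constrained analysis extends to general DRMs, and they expect little additional insight from a multi-party version. This article determines how far few-layer solutions survive these two extensions. We measure a tower by its *shortfall*, the total capital that must be injected to bring every party within its limit. For a loss bounded by $M$, we obtain the following results. The first three assume a premium principle common to all reinsurers.

1. If no layer is priced above its width, the supremum of the least $K$-layer shortfall over markets of all sizes is exactly $v_KM$ (Theorems 3.1 and 3.2). The upper bound uses attachment points that depend only on $K$ and $M$. The lower bound holds even when they are chosen with full knowledge of the market and the limits.
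2. With expected value premiums and many parties, VaR and TVaR exchange roles. VaR markets approach the bound $v_KM$, while three layers reproduce the entire TVaR frontier (Theorem 3.3).
3. For every premium principle and every strictly decreasing survival function, we find the sharp asymptotic constant for two parties, for $1\ll n\ll K$, and for $n\gg K$ (Theorem 4.3). The constants are $1/8$, $1/2$ and $1$. Without individual constraints they are $1/8$, $1/2$ and $1/2$.
4. If $n\ge3$ and each reinsurer has its own premium principle, again pricing no layer above its width, the worst-case shortfall has order $M\min(1,n/K)$ (Proposition 4.2).

To our knowledge these sharp bounds are new. The closest results on constrained risk sharing are those of Bernard et al. (2026). Related questions about coarse instruments arise in priority service (Wilson, 1989) and in pricing. The value $v_1=1/e$ and the hyperbolic curve behind it are familiar from minimax-regret pricing (Bergemann and Schlag, 2008). In a different pricing model, Jin and Li (2026) find a worst-case revenue ratio of $1+1/e$ for two prices, and between $1+1/(2K-1)$ and $1+1/(2K-2)$ for $K\ge3$ prices.

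Section 2 sets up the model. Section 3 proves the exact bound and treats VaR and TVaR. Section 4 compares the constrained and unconstrained problems in markets of a given size, and Section 5 concludes.

## 2 DRM-based multi-party reinsurance model

### 2.1 Distortion risk measures

A *distortion function* is a non-decreasing $g:[0,1]\to[0,1]$ with $g(0+)=0$ and $g(1)=1$. For $Y\ge0$ with survival function $S_Y$, put
$$\rho_g(Y)=\int_0^\infty g(S_Y(t))\,dt,$$
and extend $\rho_g$ by translation invariance. The choices $g(s)=1_{\{s>1-\alpha\}}$ and $g(s)=\min(s/(1-\alpha),1)$ give $\mathrm{VaR}_\alpha$ and $\mathrm{TVaR}_\alpha$.

Premiums are given by $P_Y=\int_0^\infty h(S_Y(t))\,dt$, where $h:[0,1]\to[0,\infty)$ is non-decreasing and $h(0+)=0$. The expected value principle with loading $\theta\ge0$ corresponds to $h(s)=(1+\theta)s$.

### 2.2 Model set-up

Party 1 is an insurer with a loss $X\in[0,M]$, and parties $2,\dots,n$ are reinsurers. Party $j$ uses the distortion function $g_j$. Until Subsection 4.4, all reinsurers use the same $h$. We call the non-increasing functions
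$$G_j=g_j\circ S_X,\qquad H=h\circ S_X$$
on $[0,M)$ the *profiles* of the market. The condition $H\le1$ says that no layer costs more than it can ever pay. It is imposed only where stated.

A *programme* is a measurable map $\varphi=(\varphi_1,\dots,\varphi_n)$ on $[0,M)$ with $\varphi_j\ge0$ and $\sum_j\varphi_j=1$. Party $j$ bears $I_j(X)$, where $I_j(y)=\int_0^y\varphi_j$, and the insurer pays reinsurer $j$ the premium $P_{I_j(X)}$. We use the standard representations $\rho_{g_j}(I_j(X))=\int G_j\varphi_j$ and $P_{I_j(X)}=\int H\varphi_j$ (Cheung and Lo, 2017, Lemma 2.1). The risk of party $j$, premiums included, is then
$$x_j(\varphi)=1_{\{j=1\}}\int_0^M H+\int_0^M(G_j-H)\varphi_j .\tag{2.1}$$
For $n=2$ this is the model of Lo and Tang (2019). In proofs we also use (2.1) as a definition for arbitrary non-increasing $G_j$ with values in $[0,1]$ and bounded non-increasing $H\ge0$.

### 2.3 Towers and individual risk constraints

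A *grid* $T$ is a sequence $0=t_0\le\dots\le t_K=M$, with layers $A_i=[t_{i-1},t_i)$ of widths $w_i$. A *tower on $T$* is a programme that is constant on each layer. Layers may be shared among any number of parties, and a fully retained layer counts as a layer.

A vector $L\in\mathbb R^n$ of risk limits is *feasible* if $x(\varphi)\le L$ for some programme $\varphi$. Define
$$\Delta_T(L)=\min_{\psi\text{ tower on }T}\ \sum_{j=1}^n\bigl(x_j(\psi)-L_j\bigr)_+,\qquad \Delta_K(L)=\min_{T\text{ with }K\text{ layers}}\Delta_T(L).$$
Both minima are attained, by compactness. If $L$ lies on the Pareto frontier, then $\Delta_K(L)=0$ exactly when a $K$-layer tower attains $L$.

The corresponding quantity without individual constraints is
$$D_K=\min_{K\text{-layer towers }\psi}\ \sum_jx_j(\psi)-\min_\varphi\sum_jx_j(\varphi).$$
It is also the worst shortfall over feasible $L$ if arbitrary side payments are permitted. Since $\sum_jx_j(\varphi)=\int\sum_jG_j\varphi_j$, it does not depend on premiums. If $\varphi$ minimizes the total risk, then
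$$\Delta_K(x(\varphi))\ge D_K.\tag{2.2}$$

For weights $\lambda\in[0,1]^n$, write
$$c_j=\lambda_jG_j+(1-\lambda_j)H,\qquad \underline c=\min_jc_j,\qquad C_\lambda(\psi)=\int_0^M\sum_jc_j\psi_j .$$
The *regret* of $\psi$ is $C_\lambda(\psi)-\int\underline c$. Call $\lambda$ *normalized* if $\max_j\lambda_j=1$. Every $c_j$ is non-increasing. For normalized $\lambda$ we also have $0\le\underline c\le1$, whatever $n$ and $h$ may be.

**Lemma 2.1 (Shortfall and weighted sums)** *Let $\mathcal C$ be a set of programmes whose risk vectors form a compact convex set, such as the towers on a fixed grid. For every programme $\varphi$,*
$$\min_{\psi\in\mathcal C}\sum_j\bigl(x_j(\psi)-x_j(\varphi)\bigr)_+=\max_{\lambda\in[0,1]^n}\Bigl[\min_{\psi\in\mathcal C}C_\lambda(\psi)-C_\lambda(\varphi)\Bigr].\tag{2.3}$$
*If for each normalized $\lambda$ some member of $\mathcal C$ has regret at most $\varepsilon$, then for each feasible $L$ some member of $\mathcal C$ has shortfall at most $\varepsilon$.*

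*Proof* We have $\sum_j(z_j)_+=\max_{\lambda\in[0,1]^n}\lambda\cdot z$. Since $\lambda_j(G_j-H)=c_j-H$ and shares sum to one,
$$\lambda\cdot(x(\psi)-x(\varphi))=C_\lambda(\psi)-C_\lambda(\varphi).$$
The minimax theorem for bilinear forms on compact convex sets gives (2.3). The bracket in (2.3) is positively homogeneous in $\lambda$, and $C_\lambda(\varphi)\ge\int\underline c$. Under the regret hypothesis, the bracket is therefore at most $\varepsilon$ on the whole cube. Apply this to a $\varphi$ with $x(\varphi)\le L$. $\square$

**Lemma 2.2 (Stability and realization of profiles)**

*(a) If the profiles are changed to $\tilde G_j,\tilde H$, then $\Delta_T(x(\varphi))$, $\Delta_K(x(\varphi))$ and $D_K$ change by at most $2\int\max_j|(G_j-H)-(\tilde G_j-\tilde H)|$.*

*(b) Let $S_X$ be strictly decreasing on $[0,M)$. Every non-increasing $G:[0,M)\to[0,1]$ is an $L^1$ limit of profiles $g\circ S_X$ with $g$ a distortion function. If $\mathbb P(X=M)>0$, then $G$ equals such a profile almost everywhere.*

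*Proof* Part (a) follows from (2.1) and $\sum_j|\psi_j-\varphi_j|\le2$. For (b), take $M'\le M$ with $S_X(M'-)>0$. Set $g(1)=1$ and, for $s<1$,
$$g(s)=\sup\{G(t):0<t<M',\ S_X(t)\le s\},\qquad\sup\emptyset=0.$$
This is a distortion function with $g\circ S_X=G$ on $(0,M')$. Any $M'<M$ is allowed, and so is $M'=M$ if $X$ has an atom at $M$. $\square$

## 3 The worst-case shortfall of $K$-layer towers

We first bound the shortfall for general DRMs and then turn to VaR and TVaR. Throughout,
$$v_0=1,\qquad v_i=v_{i-1}e^{-v_{i-1}}\quad(i\ge1).$$
The reciprocals $W_i=1/v_i$ satisfy $W_i\ge W_{i-1}+1$ and $W_i=W_{i-1}+1+1/(2W_{i-1})+O(W_{i-1}^{-2})$. Hence
$$1/v_K=K+\tfrac12\ln K+O(1).$$

### 3.1 Towers under general DRMs

**Theorem 3.1 (Universal attachment points)** *Let $X\in[0,M]$, let $n$ and the distortion functions be arbitrary, and let $L$ be feasible.*

*(a) For every $h$, the grid with $K$ equal layers satisfies $\Delta_T(L)\le M/K$.*

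*(b) If $H\le1$, then $\Delta_T(L)\le v_KM$ for the grid*
$$t_i=M\prod_{l=i}^{K-1}(1-v_l),\qquad i=0,\dots,K.\tag{3.1}$$

*Proof* By Lemma 2.1, it suffices to bound the regret for a fixed normalized $\lambda$.

(a) Give $A_i$ to a party minimizing $c_j(t_{i-1})$. The regret on $A_i$ is at most $(M/K)\bigl(\underline c(t_{i-1})-\underline c(t_i-)\bigr)$. These terms sum to at most $M/K$.

(b) The functions $u_j=1-c_j$ are non-decreasing with values in $[0,1]$. Put
$$m_i=\max_j\frac1{w_i}\int_{A_i}u_j\quad(1\le i\le K),\qquad m_{K+1}=1,$$
and give $A_i$ to a party attaining $m_i$. The regret is $\int\max_ju_j-\sum_iw_im_i$.

For $t\in A_i$, monotonicity and non-negativity give $u_j(t)\le m_{i+1}$ and $(t_i-t)u_j(t)\le w_im_i$. Thus $m_i\le m_{i+1}$ and $\max_ju_j\le\bar u$, where
$$\bar u(t)=\min\Bigl(m_{i+1},\ \frac{w_im_i}{t_i-t}\Bigr),\qquad t\in A_i.\tag{3.2}$$
Direct integration yields
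$$\int_{A_i}\bar u=w_im_i+w_im_i\ln\frac{m_{i+1}}{m_i},\tag{3.3}$$
where the last term is read as zero if $m_i=0$.

For the grid (3.1), $w_i=v_{i-1}t_i$ and $t_{i-1}=(1-v_{i-1})t_i$. The inequality $\ln y\le v-1+ye^{-v}$, applied with $v=v_{i-1}$, gives
$$w_im_i\ln\frac{m_{i+1}}{m_i}\le v_it_im_{i+1}-v_{i-1}t_{i-1}m_i .$$
This also holds if $m_i=0$. Summing over $i$ bounds the regret by $v_Kt_Km_{K+1}=v_KM$. $\square$

| $K$ | $v_K$ | Interior attachment points $t_i/M$ |
|---|---|---|
| 1 | 0.368 | none |
| 2 | 0.255 | 0.632 |
| 3 | 0.197 | 0.471, 0.745 |
| 4 | 0.162 | 0.378, 0.598, 0.803 |
| 5 | 0.138 | 0.317, 0.501, 0.673, 0.838 |

**Table 3.1** The bound and the grid of Theorem 3.1(b).

The order $1/K$ persists for unbounded losses under a moment condition. Suppose that $K\ge2$, $P_X<\infty$ and $\rho_{g_j}(X^2)=\int2tG_j\le s^2$ for all $j$. Then $\int G_j\le s$, and Lemma 2.1 remains valid. Take $t_i=si/(K-i)$, so that $w_i\le2(s+t_{i-1})^2/(sK)$ for $i<K$. Assign the bounded layers as in part (a). Summation by parts bounds their total regret by
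$$\frac{2}{sK}\Bigl(s^2+\int_0^\infty2(s+t)\,\underline c(t)\,dt\Bigr)\le\frac{8s}K .$$
Giving the last layer to a party with $\lambda_j=1$ adds at most $s^2/(2t_{K-1})\le s/K$. Hence $\Delta_K(L)\le9s/K$ for every feasible $L$.

### 3.2 Towers under VaR

#### 3.2.1 The matching lower bound

The grid (3.1) ignores the loss distribution, the preferences and the limits. The next theorem shows that this information is of no help in the worst case, even with the risk measure and premium principle for which the bilateral frontier is a straight line.

**Theorem 3.2 (VaR markets are extremal)** *Let $n\ge2$, $\theta\ge0$ and $\varepsilon>0$. There is an $n$-party market with $X\in[0,M]$, expected value premiums with loading $\theta$, and $H\le1$, in which party $j$ uses $\mathrm{VaR}_{\alpha_j}$ with $\theta/(1+\theta)<\alpha_j<1$, and which has a Pareto-optimal, individually rational programme $\varphi$ such that*
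$$\Delta_K(x(\varphi))\ge\Bigl(v_K-\frac1n-\varepsilon\Bigr)M\qquad\text{for every }K\ge1.$$
*Consequently, the supremum of $\Delta_K(L)$ over all $n$, all markets with $X\in[0,M]$ and $H\le1$, and all feasible $L$ equals $v_KM$.*

*Proof* Put $\tau_j=(n-j)M/n$, and let $\varphi$ give $[\tau_j,\tau_j+M/n)$ to party $j$.

*Step 1: limiting profiles.* Let $H\equiv1$ and $G_j=1_{[0,\tau_j)}$. Fix any $K$-layer grid $T$. We may assume that all widths are positive, because splitting a layer cannot increase the shortfall. Choose
$$m_i=v_K/v_{i-1},\qquad i=1,\dots,K+1.$$
This sequence increases to $m_{K+1}=1$, and the recursion gives
$$m_i\ln(m_{i+1}/m_i)=v_K\qquad\text{for every }i\le K.$$
Define $\bar u$ by (3.2). It rises from $m_i$ to $m_{i+1}$ on $A_i$, so it is non-decreasing with values in $(0,1]$. By (3.3),
$$\int_0^M\bar u=\sum_iw_im_i+v_KM .$$

Take $\lambda_j=\bar u(\tau_j)$, so that $1-c_j=\lambda_j1_{[\tau_j,M)}$. We claim that $\int_{A_i}(1-c_j)\le w_im_i$ for all $i$ and $j$.

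- If $\tau_j<t_{i-1}$, then $\lambda_j\le m_i$.
- If $\tau_j\in A_i$, the integral is $\bar u(\tau_j)(t_i-\tau_j)\le w_im_i$.
- If $\tau_j\ge t_i$, the integral vanishes.

Every tower $\psi$ on $T$ therefore satisfies $M-C_\lambda(\psi)\le\sum_iw_im_i$. On the other hand, comparing a left Riemann sum of $\bar u$ with its integral,
$$M-C_\lambda(\varphi)=\frac Mn\sum_j\bar u(\tau_j)\ge\sum_iw_im_i+v_KM-\frac Mn .$$
By (2.3), $\Delta_T(x(\varphi))\ge(v_K-1/n)M$.

*Step 2: realization.* For $0<\delta<\min(1/2,\varepsilon/4)$, let
$$S_X(t)=\frac{1-\delta(1+t/M)}{1+\theta}\quad(0\le t<M),\qquad S_X(M)=0,$$
and let $\alpha_j=1-S_X(\tau_j)$. These levels lie in the stated range. The VaR profiles are exactly $1_{[0,\tau_j)}$, and $1-2\delta\le H\le1$. Lemma 2.2(a) gives the asserted inequality.

The total risk of $\varphi$ is zero, which is the minimum possible, so $\varphi$ is Pareto-optimal. Each reinsurer has negative risk, and the insurer has risk $\int_0^{\tau_1}H\le\tau_1=\mathrm{VaR}_{\alpha_1}(X)$. Thus $\varphi$ is individually rational.

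The final assertion follows from Theorem 3.1(b) on letting $n\to\infty$ and $\varepsilon\to0$. $\square$

#### 3.2.2 Discussion

In this market, ceding everything to party $n$ also minimizes the total risk, so $D_1=0$. The shortfall is caused entirely by the individual constraints. Each reinsurer needs a certain premium income, and can earn it without adding to its VaR only above its own quantile. A coarse tower cannot serve all of them.

The confidence levels in Step 2 are close to $\theta/(1+\theta)$, but the order $1/K$ does not depend on this. Multiply $S_X$ by $\pi\in(0,1]$ and again put $\alpha_j=1-S_X(\tau_j)$. The levels are now close to $1-\pi/(1+\theta)$, and $H$ is close to $\pi$. We have $G_j-\pi\ge\pi(G_j-1)$, with equality where $\varphi_j=1$. Step 1 and Lemma 2.2(a) therefore give a shortfall of at least $\pi(v_K-1/n)M-\varepsilon M$.

Restricting to concave $g_j$ and $h$ does not lower the supremum. Let $X=\min(Z,M)$ with $Z$ exponential of rate $\kappa$, let party $j$ use TVaR at level $1-e^{-\kappa\tau_j}$, and let $h(s)=\min(se^{\kappa M},1)$. Then $H\equiv1$, and $G_j\to1_{[0,\tau_j)}$ in $L^1$ as $\kappa\to\infty$.

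### 3.3 Towers under TVaR

The last example uses a TVaR premium principle. With expected value premiums, as in the TVaR model of Lo and Tang (2019), the outcome is the opposite.

**Theorem 3.3 (Three layers suffice under TVaR)** *Let $X\in[0,M]$, let party $j$ use $\mathrm{TVaR}_{\alpha_j}$ with $\alpha_j\in[0,1)$, and let $h(s)=(1+\theta)s$. For every $n$ and every feasible $L$, some three-layer tower $\psi$ satisfies $x(\psi)\le L$.*

*Proof* Write $f_j=G_j-H=\min(a_jH,\,1-H)$, where $a_j=[(1+\theta)(1-\alpha_j)]^{-1}-1$. In Steps 1 and 2 we assume that $S_X$ is strictly decreasing on $[0,M)$.

*Step 1.* Let $\varphi$ minimize $\lambda\cdot x$ for strictly positive weights $\lambda$. We show that a three-layer tower has the same risk vector. Put
$$F=\min_j\lambda_jf_j=\min\bigl(aH,\,b(H)\bigr),\qquad a=\min_j\lambda_ja_j,\qquad b(y)=\min_j\lambda_j(1-y).$$
Since $b$ is concave and $b(0)>0$, the set $\{y\ge0:ay\le b(y)\}$ is an interval containing zero. Split its complement at $y=1$. Taking preimages under $H$ divides $[0,M)$ into at most three intervals. On each such interval $A$, the function $F$ does not change sign and equals $\ell(H)$ for an affine function $\ell$.

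By optimality, $\lambda_jf_j=F$ almost everywhere on $\{\varphi_j>0\}$. Suppose that $\varphi_j$ is not almost everywhere zero on $A$. Since $H$ is injective, one of the affine functions $\lambda_ja_jy$ and $\lambda_j(1-y)$ agrees with $\ell$ at two points, and hence equals $\ell$. It follows that $F\le\lambda_jf_j\le\ell(H)=F$ throughout $A$.

Replace each $\varphi_j$ on $A$ by the constant $\int_AF\varphi_j\big/\int_AF$, or by its ordinary average if $\int_AF=0$. These constants are non-negative, sum to one, and preserve every $\int_Af_j\varphi_j$.

*Step 2.* The set of all risk vectors is convex and compact, as a weak\* continuous affine image of the set of programmes. Let $z$ minimize $\sum_j\exp((z_j-L_j)/\varepsilon)$ over this set. Since $L$ is feasible, the minimum is at most $n$, so $z_j\le L_j+\varepsilon\ln n$ for all $j$.

The gradient at $z$ is a strictly positive weight vector for which $z$ minimizes the weighted sum. By Step 1, $\Delta_3(L)\le n\varepsilon\ln n$. Let $\varepsilon\to0$.

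*Step 3.* For general $X$, choose $\varphi$ with $x(\varphi)\le L$ and replace $S_X(t)$ by $(1-\delta)S_X(t)+\delta(1-t/M)$. The profiles converge uniformly as $\delta\to0$. Step 2 and Lemma 2.2(a) give $\Delta_3(x(\varphi))=0$. $\square$

The number three cannot be lowered. For uniform $X$ and $\theta>0$, the unique solution in Theorem 3.3(c) of Lo and Tang (2019) has three layers. In a similar spirit, Boonen et al. (2016) give conditions, in a model with TVaR-based premiums, under which an insurer needs at most two reinsurers. In Theorem 3.3 any number of reinsurers may be active, and each keeps its own risk limit.

## 4 The cost of individual risk constraints in markets of a given size

We now separate the cost of using few layers from the additional cost of the constraints. The premium function $h$ is arbitrary in Subsections 4.1–4.3.

### 4.1 The unconstrained benchmark

The following lemma uses a randomly shifted lattice, a standard device in approximation algorithms (compare Hochbaum and Maass, 1985).

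**Lemma 4.1 (Rounding the lower envelope)** *Fix $\lambda$ and an integer $k\ge1$. Let $J$ be an interval of length $w$ on which $\underline c$ falls by $d$. Then $J$ can be divided into at most $k+1$ layers, each held by one party, with regret on $J$ at most $(1-1/n)wd/(2k)$.*

*Proof* For any $y$, the sets $\{c_j\le y\}$ are nested, so one of them equals their union $\{\underline c\le y\}$. This settles the case $d=0$.

Otherwise, let $\delta=d/k$ and let $U$ be uniform on $(0,1)$. Let $Y(t)$ be the least point of $\delta(\mathbb Z+U)$ that is at least $\underline c(t)$. On $J$ the function $Y$ takes at most $k+1$ values, and its level sets are intervals. Give the level set $\{Y=y\}$ to a party with $c_j\le y$ on it.

Fix $t$. The regret density at $t$ is at most the largest of the gaps $c_j(t)-\underline c(t)$ that does not exceed $Y(t)-\underline c(t)$. The latter variable is uniform on $[0,\delta)$. One gap is zero, so the gaps cut $[0,\delta)$ into at most $n$ pieces, say of lengths $s_l$. The expectation of this upper bound is
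$$\frac\delta2-\frac1{2\delta}\sum_ls_l^2\le\Bigl(1-\frac1n\Bigr)\frac\delta2 .$$
Integrate over $J$ and fix a suitable value of $U$. $\square$

**Proposition 4.1 (Cost of few layers without constraints)** *For $X\in[0,M]$, we always have $D_K\le M/(2K)$. If $S_X$ is strictly decreasing on $[0,M)$, then*
$$\sup_{g_1,\dots,g_n}D_K\ge\Bigl(1-\frac1n\Bigr)^2\frac M{2K+4},$$
*and for $n=2$ the supremum is at least $M/(8K)$.*

*Proof* Take all $\lambda_j=1$ and round as in Lemma 4.1, with $\delta=1/K$. The function $Y$ takes at most $K$ values below one. The set $\{Y\ge1\}$ can be merged with the next layer, if there is one, because every $G_j$ is at most one. The expected regret is at most $M\delta/2$.

For the lower bound, divide $[0,M)$ into $N$ equal cells, numbered $z=0,\dots,N-1$ from the top. Let $d_j(z)\in\{0,\dots,n-1\}$ be the residue of $j-z$ modulo $n$. On cell $z$ put
$$G_j=\frac{z+d_j(z)}{N+n-2}.$$
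The numerator is the least integer at or above $z$ that is congruent to $j$. Hence $G_j$ is non-increasing in the loss and takes values in $[0,1]$. Also $\min_jd_j(z)=0$.

Measure length in cells. The periodic function $(n-1)/2-d_j$ has mean zero, and its positive part integrates over one period to $\max_m m(n-m)/2\le n^2/8$. Its integral over any interval is therefore at most $n^2/8$. Summing over the $K$ layers of a tower gives
$$D_K\ge\frac{M}{N+n-2}\Bigl(\frac{n-1}2-\frac{Kn^2}{8N}\Bigr).$$
Take $N=\lceil Kn^2/(2(n-1))\rceil$. The bracket is at least $(n-1)/4$, so $D_K\ge M/\bigl(2Kn^2/(n-1)^2+4\bigr)$, which implies the first bound. For $n=2$ we have $N=2K$ and obtain $M/(8K)$. Lemma 2.2 transfers these bounds to distortion functions. $\square$

Since $W_2=e^{1+1/e}<4$ and $W_K\le W_{K-1}+2$, we have $v_K>1/(2K)$ for all $K\ge2$. Over markets of all sizes, individual constraints thus strictly increase the worst-case cost as soon as there are two layers.

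### 4.2 Bilateral markets

**Theorem 4.1 (The bilateral bound)** *Let $n=2$, $X\in[0,M]$ and $K\ge6$. For all $g_1,g_2,h$ and every feasible $L$,*
$$\Delta_K(L)\le\frac M{8(K-5)}.$$
*For every $h$ and every $S_X$ that is strictly decreasing on $[0,M)$, the supremum of $\Delta_K(L)$ over $g_1,g_2$ and feasible $L$ is at least $M/(8K)$.*

*Proof* The lower bound follows from (2.2) and Proposition 4.1. For the upper bound, put $k=K-4$. Let $\mathcal C$ consist of the programmes whose ceded share $\psi_2$ has total variation at most $k$. Its risk vectors form a convex set, which is compact by Helly's selection theorem.

*Step 1: a programme of small variation.* Fix a normalized $\lambda$, and put $r=c_1-c_2$ and $\eta=2/(k-1)$. Let $\psi_2$ be $1/2+r/\eta$, truncated to $[0,1]$. The regret density is
$$|r|\Bigl(\frac12-\frac{|r|}\eta\Bigr)_+\le\frac\eta{16}.$$
Both $c_1$ and $c_2$ are non-increasing, and one of them falls by at most one. Hence either the upward or the downward variation of $\psi_2$ is at most $1/\eta$. These two variations differ by at most one, so the total variation is at most $2/\eta+1=k$.

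By Lemma 2.1, some member of $\mathcal C$ has shortfall at most $M\eta/16=M/(8(K-5))$. Sampling it on a fine grid gives a step function in $\mathcal C$ whose shortfall is larger by an arbitrarily small amount.

*Step 2: reduction to $K$ layers.* Call a maximal interval of constancy *fractional* if $\psi_2\in(0,1)$ on it. Suppose that there are at least three fractional intervals, and select three. The total variation, $x_1$ and $x_2$ are affine in their three values until one of these reaches $0$, $1$ or the value on a neighbouring interval.

Some nonzero direction keeps the variation and $x_1$ fixed, and its sign can be chosen so that $x_2$ does not increase. Move in this direction until one of the listed events occurs. The number of fractional intervals falls.

After finitely many repetitions, at most two fractional intervals remain. At most four jumps adjoin them, and all other jumps have size one. If there is a jump of the first kind, there are at most $k-1$ of the second. In every case there are at most $k+3=K-1$ jumps. $\square$

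### 4.3 Markets with few or many parties

When $n$ is small relative to $K$, the constraints can be met with comparatively few additional layers. The proof is a Shapley–Folkman argument (Starr, 1969).

**Theorem 4.2 (Few parties)** *Let $X\in[0,M]$, and let $B$ and $k$ be positive integers with $B+(B+n)k\le K$. Every feasible $L$ satisfies*
$$\Delta_K(L)\le\Bigl(1-\frac1n\Bigr)\frac M{2Bk}.$$
*In particular, $\Delta_K(L)\le(1+o(1))(1-1/n)M/(2K)$ as $n/K\to0$, uniformly over markets and limits.*

*Proof* Divide $[0,M)$ into $B$ equal blocks. Call a programme on a block *elementary* if it has at most $k+1$ layers, each held by one party. The contributions of such programmes to the risk vector form a compact set. Let $\mathcal C$ consist of the programmes that, on each block, are finite convex combinations of elementary ones. Its risk vectors form a compact convex set.

For normalized $\lambda$, the falls of $\underline c$ on the blocks sum to at most one. By Lemmas 4.1 and 2.1, some $\psi\in\mathcal C$ has shortfall at most $(1-1/n)M/(2Bk)$.

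The coefficients of the convex combinations defining $\psi$ solve $B+n$ linear equations: they sum to one on each block, and they produce the vector $x(\psi)$. This system has a non-negative solution with at most $B+n$ nonzero entries. The resulting programme has at most $B+(B+n)k$ layers.

For the last assertion, take $k=\lfloor\sqrt{K/n}\rfloor$ and $B=\lfloor(K-nk)/(k+1)\rfloor$. Then $Bk/K\to1$. $\square$

The next theorem collects the asymptotics. It also shows that the constant one, obtained in Section 3 for special markets, occurs for every premium principle and every strictly decreasing survival function.

**Theorem 4.3 (Three regimes)** *Fix any $h$ and any $X\in[0,M]$ with $S_X$ strictly decreasing on $[0,M)$. Let $K\to\infty$, with $n=n(K)$. With suprema taken over $g_1,\dots,g_n$ and feasible $L$, the following limits hold.*

| Regime | $\lim\ (K/M)\sup D_K$ | $\lim\ (K/M)\sup\Delta_K(L)$ |
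|---|---|---|
| $n=2$ | $1/8$ | $1/8$ |
| $n\to\infty$ and $n/K\to0$ | $1/2$ | $1/2$ |
| $n/K\to\infty$ | $1/2$ | $1$ |

*Proof* Everything except the lower bound in the bottom right entry follows from (2.2), Theorem 3.1(a), Proposition 4.1, and Theorems 4.1 and 4.2. To prove that bound, scale so that $M=1$. We construct a market in which the weights can be chosen to place a drop of the marginal cost just above most attachment points of any given grid.

*Step 1: the market.* Put $\bar H=\max(1,h(1))$, fix $0<\eta<1/(20\bar H)$, and let $\sigma=1-10\eta\bar H$. Let $\ell(t)=b-\sigma t$, where $b\in(\sigma,\sigma+\eta)$ is such that $\{(1-\eta)H=\ell\}$ is a null set. These sets are disjoint for different $b$, so all but countably many $b$ qualify. Define
$$a=\frac{\ell+\eta H}{1-\eta},\qquad q=H-a .$$
The function $a$ is non-increasing with values in $[0,1]$. At almost every point, $q$ is continuous and nonzero. Hence there are $\delta>0$ and a finite union $E$ of half-open intervals, of total length at least $1-\eta$, on which $|q|\ge\delta$.

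Take $\tau_j$ and $\varphi$ as in Theorem 3.2. Let $G_j=1$ on $[0,\tau_j)$ and $G_j=a(\tau_j)$ on $[\tau_j,1)$.

*Step 2: the weights.* Given a $K$-layer grid, refine it by a fixed grid that contains the endpoints of $E$ and has mesh at most $\min(\eta\delta,\eta^2)$. The refined grid has at most $K+K_0$ layers, where $K_0$ depends on neither $n$ nor $K$. Call a layer *good* if it lies in $E$. Define $p=\ell$ outside $E$, and on a good layer $A_i$ put
$$p(t)=\begin{cases}\ell(t_{i-1}),&t<t_{i-1}+\eta w_i,\\ \ell(t_i),&t\ge t_{i-1}+\eta w_i.\end{cases}$$
Then $p$ is non-increasing, $b-\sigma\le p\le b$, and $|p-\ell|\le\eta|q|$. We can therefore choose $\mu(t)\in[0,2\eta]$ with $(\mu-\eta)q=p-\ell$. Equivalently,
$$(1-\mu)a+\mu H=p+2\eta H .$$
Set $\lambda_j=1-\mu(\tau_j)$ and $\tilde c_j=c_j-2\eta H$. Replacing $c_j$ by $\tilde c_j$ does not affect the bracket in (2.3). We have
$$\begin{aligned}\tilde c_j(t)&\ge1-4\eta\bar H\ge b+\eta, &&t<\tau_j,\\ \tilde c_j(t)&=p(\tau_j)+\bigl(2\eta-\mu(\tau_j)\bigr)\bigl(H(\tau_j)-H(t)\bigr), &&t\ge\tau_j.\end{aligned}\tag{4.1}$$
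In particular, $\tilde c_j\ge p$ everywhere.

*Step 3: the comparison.* On a good layer $A_i$, every $\tilde c_j$ has average at least $\ell(t_{i-1})$. If $\tau_j<t_{i-1}+\eta w_i$, this holds pointwise by (4.1). Otherwise $\tilde c_j\ge\ell(t_{i-1})+\eta$ on a fraction $\eta$ of the layer, and $\tilde c_j\ge\ell(t_{i-1})-w_i$ on the rest. This suffices because $w_i\le\eta^2$.

By the Cauchy–Schwarz inequality, every tower $\psi$ on the refined grid therefore satisfies
$$\int\sum_j\tilde c_j\psi_j\ge\int p+(1-\eta)\sigma\sum_{A_i\text{ good}}w_i^2\ge\int p+\frac{(1-\eta)^3\sigma}{K+K_0}.$$
The second line of (4.1) and the monotonicity of $p$ and $H$ give
$$\int\sum_j\tilde c_j\varphi_j\le\int p+\frac{\sigma+2\eta\bar H}n\le\int p+\frac1n .$$
By (2.3),
$$\Delta_K(x(\varphi))\ge\frac{(1-\eta)^3\sigma}{K+K_0}-\frac1n .$$
Lemma 2.2 transfers this bound to the supremum over distortion functions. Multiply by $K$, let $K\to\infty$ with $n/K\to\infty$, and then let $\eta\to0$. $\square$

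### 4.4 Reinsurer-specific premium principles

The bounds of Theorem 3.1 do not depend on $n$. We close by showing that this fails if premium principles may vary freely. Let reinsurer $j$ use its own function $h_j$, with profile $H_j$, so that
$$x_1(\varphi)=\int G_1\varphi_1+\sum_{j\ge2}\int H_j\varphi_j,\qquad x_j(\varphi)=\int(G_j-H_j)\varphi_j\quad(j\ge2).$$
Premiums still cancel in the total risk, so $D_K\le M/(2K)$ as before.

**Proposition 4.2 (Dependence on the number of reinsurers)** *Let $n\ge3$. Over all such markets with $X\in[0,M]$ and every $H_j\le1$, and all feasible $L$,*
$$\frac M{4\lceil2K/(n-1)\rceil}\le\sup\Delta_K(L)\le M\min\Bigl(1,\frac{2n}K\Bigr).$$

*Proof* The proof of Lemma 2.1 applies with $c_1=\lambda_1G_1$ and $c_j=\lambda_jG_j+(\lambda_1-\lambda_j)H_j$ for $j\ge2$. Since $c_1-c_j\le\lambda_1+(\lambda_j-\lambda_1)_+\le1$, buying no reinsurance has regret at most $M$. Each $c_j$ has total variation at most two. On the equal grid, give each layer to a party whose $c_j$ has the least infimum there. The regret on that layer is at most $M/K$ times the oscillation of this $c_j$ on it, so the total regret is at most $2nM/K$.

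For the lower bound, put $m=n-1$ and $N=\lceil2K/m\rceil$. Divide $[0,M)$ into $mN$ equal cells, and let $\varphi$ assign them cyclically to the reinsurers. Starting from the value one, let $G_j$ drop by $1/N$ at the left end of each cell of reinsurer $j$, and let $H_j$ drop by $1/N$ at the right end. By Lemma 2.2(b), these are the profiles of a market, up to null sets. The difference $H_j-G_j$ equals $1/N$ on the cells of $j$ and zero elsewhere. Under $\varphi$, the reinsurers' risks sum to $-M/N$.

A layer that is $w$ cells long overlaps the cells of any one reinsurer in length at most $w/m+1-1/m$. Under a $K$-layer tower, the reinsurers' risks therefore sum to at least $-M\bigl(N+K(1-1/m)\bigr)/(mN^2)$. Hence
$$\Delta_K(x(\varphi))\ge\frac MN\Bigl(1-\frac1m\Bigr)\Bigl(1-\frac K{mN}\Bigr)\ge\frac M{4N}.\qquad\square$$

For $K\ge n$, individual constraints thus multiply the worst-case cost by a factor of order $n$ in this model.

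## 5 Concluding remarks

For bounded losses, we have determined how far few-layer solutions of the constrained Pareto problem extend beyond the bilateral VaR and TVaR models. With a common expected value premium, the three-layer TVaR solution extends to any number of parties. The VaR solution does not: large VaR markets approach $v_KM$, the greatest shortfall possible for any DRMs under a common premium principle with $H\le1$.

Three constants remain undetermined. For fixed $n\ge3$, the asymptotic coefficient of $M/K$ lies between $\frac12(1-1/n)^2$ and $\frac12(1-1/n)$. We have not identified the coefficient when $n/K$ tends to a finite positive limit. Finally, without the condition $H\le1$, the supremum over markets of all sizes is known only to lie between $v_KM$ and $M/K$.

## References

Assa, H., 2015. On optimal reinsurance policy with distortion risk measures and premiums. *Insurance: Mathematics and Economics* 61, 70–75.

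Bergemann, D., Schlag, K.H., 2008. Pricing without priors. *Journal of the European Economic Association* 6, 560–569.

Bernard, C., Blier-Wong, C., Lauzier, J.-G., 2026. Optimal robust comonotonic risk sharing under operational constraints. arXiv:2611.09452.

Boonen, T.J., Tan, K.S., Zhuang, S.C., 2016. The role of a representative reinsurer in optimal reinsurance. *Insurance: Mathematics and Economics* 70, 196–204.

Cai, J., Liu, H., Wang, R., 2017. Pareto-optimal reinsurance arrangements under general model settings. *Insurance: Mathematics and Economics* 77, 24–37.

Cheung, K.C., Lo, A., 2017. Characterizations of optimal reinsurance treaties: a cost-benefit approach. *Scandinavian Actuarial Journal* 2017, 1–28.

Ghossoub, M., Jiang, W., Ren, J., 2022. Pareto-optimal reinsurance under individual risk constraints. *Insurance: Mathematics and Economics* 107, 307–325.

Hochbaum, D.S., Maass, W., 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32, 130–136.

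Jin, Y., Li, Y., 2026. Coarse price discrimination. arXiv:2611.29933.

Lo, A., Tang, Z., 2019. Pareto-optimal reinsurance policies in the presence of individual risk constraints. *Annals of Operations Research* 274, 395–423.

Ludkovski, M., Young, V.R., 2009. Optimal risk sharing under distorted probabilities. *Mathematics and Financial Economics* 2, 87–105.

Starr, R.M., 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 25–38.

Wilson, R., 1989. Efficient and competitive rationing. *Econometrica* 57, 1–40.

Zhuang, S.C., Weng, C., Tan, K.S., Assa, H., 2016. Marginal Indemnification Function formulation for optimal reinsurance. *Insurance: Mathematics and Economics* 67, 65–76.
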